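# Nuclear Quadratic Perturbations for Variational Problems

Claude

*Autonomous unpublished manuscript*

Ivanov and Zlateva showed that an action functional with convex potential on a Banach space attains its minimum after a small renorming. We prove that it is enough to add to the squared norm a sum of squares of linear functionals with arbitrarily small trace. This holds in every real Banach space, for every non-negative closed convex potential vanishing at the origin. The solution obtained has locally Hölder velocity for positive times. Finitely many functionals may not suffice, and convexity cannot be dropped.

*Keywords:* Existence of solutions, variational problem, renorming, nuclear quadratic form

*2020 Mathematics Subject Classification:* Primary 46N10; Secondary 46B03, 49J27, 49N60

## 1. Introduction

Our main result is the following.

**Theorem 1.1.** *Let $(X,\|\cdot\|)$ be a real Banach space, let $f:X\to[0,\infty]$ be closed and convex with $f(0)=0$, and let $a\in\operatorname{dom}f$. For every $\varepsilon>0$ there are $\varphi_i\in X^*$ with $\sum_i\|\varphi_i\|^2<\varepsilon$ such that, for the norm*

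$$|x|^2=\|x\|^2+\sum_{i=1}^\infty\varphi_i(x)^2,\tag{1}$$

*the problem*

$$(V_{|\cdot|})\quad\begin{cases}\displaystyle\int_0^\infty\big(|v(t)|^2+f(u(t))\big)\,dt\to\min,\\[2mm] u(t)=a+\displaystyle\int_0^tv(s)\,ds,\qquad v\in L^2((0,\infty),X),\end{cases}\tag{2}$$

*has a solution $v$ which is locally $\alpha$-Hölder on $(0,\infty)$ for every $\alpha\in(0,1/2)$.*

Ivanov and Zlateva [8] proved, for $f\ge k\|\cdot\|$ with $k>0$, that (2) is solvable for some norm arbitrarily close to the given one. Non-convex functionals are treated in [9]. Recently Belcheva and Zlateva [1] removed convexity from the renorming theorem on a bounded time interval.

The proofs in [8] and [1] use the Baire category method of [4], with perturbations built from the squared distance to a finite-dimensional subspace. Such a perturbation acts on almost all directions at once, and this is what makes minimising sequences compact in a suitable sense.

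We ask whether so strong a perturbation is needed. Theorem 1.1 says that it is not. The term added in (1) is a quadratic polynomial, weakly continuous on bounded sets. In particular, the new norm is $C^k$ or analytic away from $0$ whenever the old one is. We assume neither reflexivity nor the Radon–Nikodým property, on which Stegall's principle [12] rests. The Brøndsted–Rockafellar theorem [3] does give a small linear perturbation on $L^2((0,\infty),X)$, but that perturbation depends on time and changes the form of the problem.

In general the sum in (1) cannot be finite, nor can its terms decay exponentially.

**Theorem 1.2.** *There are a Lipschitz convex function $f\ge\|\cdot\|$ on $c_0$ with $f(0)=0$, and a point $a\in c_0$, with the following property. If $\sum_i\|\varphi_i\|^2<\infty$ and (2) has a solution for the norm (1), then for some $c>0$*

$$\sum_{i>n}\|\varphi_i\|^2\ge c\,n^{-5},\qquad\forall n\ge1.$$

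We do not determine the optimal rate of decay.

Section 5 also shows that Theorem 1.1 fails for a non-convex potential on $\ell_2$. It fails as well on $c_0$ if the potential term is replaced by a suitable continuous linear functional of $v$. So the proof has to use the particular form of (2). It does so through dilations of time, which give a derivative estimate on average over the perturbing functionals (Lemma 2.5). A fixed point argument turns this average into a bound for each of them (Proposition 3.2), and compactness follows.

## 2. Preliminaries

### 2.1. Notation

For a closed subspace $E\subset X$ let $Y(E)=L^2((0,\infty),E)$ be the Bochner space [5], with norm $\|\cdot\|_2$, and let $Y=Y(X)$. The annihilator of $E$ is $E^\perp$, and $d(x,E)$ is the distance from $x$ to $E$.

For $\psi\in X^*$ and $v\in Y$ we write $\psi v$ for the scalar function $t\mapsto\psi(v(t))$. For a nonempty subset $S$ of the dual unit ball $B_{X^*}$ put

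$$[v]_S=\sup_{\psi\in S}\|\psi v\|_2^2 .$$

This function of $v$ is convex, continuous and at most $\|v\|_2^2$.

Let $f$ and $a$ be as in Theorem 1.1, and put

$$u_v(t)=a+\int_0^tv(s)\,ds,\qquad P(v)=\int_0^\infty f(u_v(t))\,dt .$$

The functional $P$ is convex, and it is finite at $v_*=-a\chi_{(0,1)}$. By Fatou's lemma, $P(v)\le\liminf P(v_m)$ whenever $u_{v_m}\to u_v$ pointwise. In particular $P$ is closed.

### 2.2. Two classical theorems

**Theorem 2.1** (Fan [7]). *Let $K$ be a compact convex subset of a locally convex space and let $C$ be a convex set. Let $L:K\times C\to\mathbb R$ be continuous and affine in the first variable and convex in the second. Then there is $\nu\in K$ such that*

$$\inf_{y\in C}L(\nu,y)=\inf_{y\in C}\max_{\nu'\in K}L(\nu',y).$$

**Theorem 2.2** (Knaster–Kuratowski–Mazurkiewicz [10]). *Let $\Delta$ be the simplex of probability vectors on a finite set $I$, and let $A_i\subset\Delta$, $i\in I$, be closed. If every $\mu\in\Delta$ belongs to some $A_i$ with $\mu_i>0$, then $\bigcap_iA_i\ne\emptyset$.*

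### 2.3. Finite-dimensional curves

The next lemma is a version of [8, Proposition 2.7] without the growth condition on $f$.

**Lemma 2.3.** *If $P(v)<\infty$ and $\eta>0$, then there is $y\in Y$ with finitely many values such that $\|y-v\|_2<\eta$ and $P(y)<P(v)+\eta$.*

**Proof.** Let $u=u_v$. Since $v\in Y$, we have $\|u(T)\|^2/T\to0$ as $T\to\infty$. Since $P(v)<\infty$, we have $\liminf_{T\to\infty}Tf(u(T))=0$.

Replace $v$ on $(T,\infty)$ by $-T^{-1}u(T)\chi_{(T,2T)}$. This moves $v$ by at most $\|v\chi_{(T,\infty)}\|_2+\|u(T)\|/\sqrt T$, and by convexity it increases $P$ by at most $Tf(u(T))/2$. So we may assume that $u$ vanishes for large $t$.

For $0<s<h$ let $y$ be the derivative of the piecewise affine interpolant of $u$ with nodes $0,s,s+h,s+2h,\dots$. It has finitely many values, and by convexity

$$P(y)\le hf(a)+h\sum_{i\ge0}f(u(s+ih)).$$

The mean of the last term over $s\in(0,h)$ is $P(v)$. Hence $P(y)\le hf(a)+P(v)$ for some $s$. Finally, $y$ is the conditional expectation of $v$ for a partition of mesh at most $h$, so $y\to v$ in $Y$ as $h\to0$. □

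### 2.4. Finite sets of functionals

**Lemma 2.4.** *Let $G:Y\to[0,\infty]$ be proper and convex with $G\ge\|\cdot\|_2^2$. Let $B\subset B_{X^*}$ be nonempty, convex and weak\* compact, and let $w>0$. Then*

$$\inf_Y\big(G+w[\cdot]_B\big)=\sup_{S\subset B\ \text{finite}}\ \inf_Y\big(G+w[\cdot]_S\big).$$

**Proof.** Denote the left-hand side by $c$. The right-hand side is clearly at most $c$.

For $v\in Y$ define $Av:B\to L^2(0,\infty)$ by $Av(\psi)=\psi v$. This map is weak\*-to-norm continuous: that is clear for simple $v$, and the general case follows by uniform approximation. Apply Theorem 2.1 to the Radon probability measures on $B$. It gives a measure $\nu$ such that

$$c=\inf_{v\in Y}\big(G(v)+w\|Av\|_H^2\big),\qquad H=L^2\big(B,\nu;L^2(0,\infty)\big).\tag{3}$$

For a finite Borel partition $\pi$ of $B$, let $E_\pi$ be the orthogonal projection of $H$ onto the functions constant on its cells. On a cell $C$ of positive measure we have $E_\pi Av=\psi_Cv$, where $\psi_C\in B$ is the barycentre of the normalised restriction of $\nu$ to $C$. Thus $\|E_\pi Av\|_H^2\le[v]_S$, where $S$ is the finite set of these barycentres.

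Suppose that the right-hand side in the lemma is less than some $c'<c$. Then for each $\pi$ there is $v_\pi$ with

$$G(v_\pi)+w\|E_\pi Av_\pi\|_H^2\le c'.$$

Direct the partitions by refinement. The net $(Av_\pi,G(v_\pi))$ is bounded in $H\times\mathbb R$, so it has a weak cluster point $(z,g)$. For fixed $\pi_0$ we have $\|E_{\pi_0}Av_\pi\|_H\le\|E_\pi Av_\pi\|_H$ whenever $\pi$ refines $\pi_0$. Hence $g+w\|E_{\pi_0}z\|_H^2\le c'$. As $\pi_0$ is arbitrary, $g+w\|z\|_H^2\le c'$.

By Mazur's theorem, $(z,g)$ is a norm limit of convex combinations of the points $(Av_\pi,G(v_\pi))$. Since $G$ is convex, some convex combination $v$ of the $v_\pi$ satisfies $G(v)+w\|Av\|_H^2<c$. This contradicts (3). □

### 2.5. Dilations of time

For $g\in L^2(0,\infty)$ put

$$N(g)=\sup\Big\{\int_0^\infty t\,g(t)\zeta'(t)\,dt:\ \zeta\in C_c^\infty(0,\infty),\ \|\zeta\|_2\le1\Big\}.$$

The function $N$ is lower semicontinuous on $L^2(0,\infty)$. If $N(g)<\infty$, then $\tilde g(t)=tg(t)$ has an absolutely continuous representative on every $[0,T]$, and $\|\tilde g'\|_2=N(g)$. Moreover $\tilde g(0)=0$, because $g\in L^2$. Writing $\tilde g(t)^2=2\int_0^t\tilde g\tilde g'$ and using the Cauchy–Schwarz inequality, we get

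$$|\tilde g(t)-\tilde g(s)|\le N(g)|t-s|^{1/2},\qquad \tilde g(t)^2\le2t\,\|g\|_2\,N(g).\tag{4}$$

For $\lambda>0$ let $D_\lambda v(t)=\lambda v(\lambda t)$. Then $u_{D_\lambda v}(t)=u_v(\lambda t)$, and therefore

$$P(D_\lambda v)=\lambda^{-1}P(v),\qquad\|D_\lambda v\|_2^2=\lambda\|v\|_2^2,\qquad[D_\lambda v]_S=\lambda[v]_S .$$

The following is a form of the difference quotient method. For related regularity arguments based only on convexity see [11].

**Lemma 2.5.** *Let $E$ be a closed subspace of $X$. Let $K:Y(E)\to[0,\infty)$ be convex with $K\circ D_\lambda=\lambda K$ for all $\lambda>0$, and let $\sum_i\|\varphi_i\|^2<\infty$. If $v$ minimises $K(y)+P(y)+\sum_i\|\varphi_iy\|_2^2$ over $y\in Y(E)$ and $P(v)<\infty$, then*

$$\sum_iN(\varphi_iv)^2\le P(v).$$

**Proof.** For $0<h<1$ put

$$y_h=\frac{D_{1+h}v+D_{1-h}v}{2},\qquad d_h=\frac{D_{1+h}v-D_{1-h}v}{2h}.$$

By convexity, $K(y_h)\le K(v)$ and $P(y_h)\le P(v)/(1-h^2)$. The parallelogram law gives

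$$\|\varphi_iy_h\|_2^2=\|\varphi_iv\|_2^2-h^2\|\varphi_id_h\|_2^2 .$$

Comparing $v$ with $y_h$, we obtain $\sum_i\|\varphi_id_h\|_2^2\le P(v)/(1-h^2)$.

For $\zeta\in C_c^\infty(0,\infty)$ we have $\int(D_\lambda g)\zeta=\int g(t)\zeta(t/\lambda)\,dt$. Hence $\int(\varphi_id_h)\zeta\to-\int t\,\varphi_i(v(t))\zeta'(t)\,dt$ as $h\to0$. So $N(\varphi_iv)\le\liminf_{h\to0}\|\varphi_id_h\|_2$, and Fatou's lemma completes the proof. □

## 3. Construction of the perturbation

The case $a=0$ of Theorem 1.1 is trivial, so let $a\ne0$ and $0<\varepsilon<1$. Choose $\psi_0\in X^*$ of norm one with $\psi_0(a)=\|a\|$. Put

$$X_0=\{0\},\qquad X_1=\operatorname{span}\{a\},\qquad S_0=\{\psi_0\}.$$

For $j\ge0$ let $\kappa_j=2^{-j-2}$ and $w_j=\varepsilon\kappa_j$. Define

$$F(v)=\|v\|_2^2+w_0\|\psi_0v\|_2^2+P(v),\qquad M=F(v_*)+1,\qquad\delta_j=2^{-j(j-1)/2}M.$$

Thus $\delta_0=\delta_1=M$ and $\delta_{j+1}=4\kappa_j\delta_j$.

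We shall choose finite-dimensional subspaces $X_1\subset X_2\subset\cdots$ and nonempty finite sets $S_j\subset B_{X^*}\cap X_j^\perp$. Once $S_1,\dots,S_{n-1}$ are known, let $\Lambda_n$ be the compact set of all families

$$\mu=(\mu_{j,\psi})_{1\le j<n,\ \psi\in S_j},\qquad\mu_{j,\psi}\ge0,\qquad\sum\mu_{j,\psi}\le1 .$$

For such $\mu$ put

$$\Phi^n_\mu(v)=F(v)+\sum_{1\le j<n}w_j\Big([v]_{S_j}+\kappa_j\sum_{\psi\in S_j}\mu_{j,\psi}\|\psi v\|_2^2\Big).$$

We use the same formula when $\mu$ has more coordinates, and we regard missing coordinates as zero. Note that $\Phi_\mu^n(v_*)<M$, and that for $v\in\operatorname{dom}P$

$$|\Phi^n_\mu(v)-\Phi^n_{\mu'}(v)|\le\|v\|_2^2\,\|\mu-\mu'\|_1 .\tag{5}$$

Finally, let $\sigma_j(x)=\max_{\psi\in S_j}|\psi(x)|$.

The terms $[v]_{S_j}$ keep almost minimisers close to $X_j$, in the spirit of the iterations of Ekeland [6] and Borwein–Preiss [2]. The smaller terms containing $\mu$ will provide regularity in time.

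**Proposition 3.1.** *The $X_j$ and $S_j$ can be chosen so that:*

*(i) for every $n\ge1$ and $\mu\in\Lambda_n$ there is $y\in Y(X_n)$ with $\Phi_\mu^n(y)<\inf_Y\Phi_\mu^n+\delta_n$;*

*(ii) $d(x,X_j)\le2\sigma_j(x)$ for all $j\ge0$ and $x\in X_{j+1}$.*

**Proof.** For $n=1$, (i) holds with $y=v_*$. For $j=0$, (ii) is clear.

Suppose that $X_1,\dots,X_n$ and $S_1,\dots,S_{n-1}$ have been chosen. Put

$$B=B_{X^*}\cap X_n^\perp,\qquad\Psi_\mu=\Phi_\mu^n+w_n[\cdot]_B .$$

Since $[\cdot]_B$ vanishes on $Y(X_n)$, (i) gives $\inf\Psi_\mu\le\inf\Phi_\mu^n+\delta_n$.

Fix $\mu\in\Lambda_n$. The functional $\Psi_\mu$ is the sum of $P$ and a continuous function. By Lemma 2.3 there is $y$ with finitely many values such that $\Psi_\mu(y)<\inf\Psi_\mu+\delta_{n+1}/4$. It follows that

$$w_n[y]_B=\Psi_\mu(y)-\Phi_\mu^n(y)\le2\delta_n.\tag{6}$$

By Lemma 2.4 there is a finite $S\subset B$ such that

$$\Psi_\mu(y)<\inf_Y\big(\Phi^n_\mu+w_n[\cdot]_S\big)+\delta_{n+1}/2.\tag{7}$$

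The infimum in (7) may be taken over $\|v\|_2^2\le M$. So by (5) both sides of (7) are continuous in $\mu$, for fixed $y$ and $S$. The bound $w_n[y]_B\le2\delta_n$ does not involve $\mu$. By compactness, there are finitely many pairs $(y,S)$ such that each $\mu\in\Lambda_n$ satisfies (6) and (7) with one of them.

Let $X_{n+1}$ be spanned by $X_n$ and the values of these functions $y$. Let $S_n\subset B$ be a finite set which contains all these sets $S$ and satisfies (ii) for $j=n$. Such a set exists because $d(x,X_n)=\max_{\psi\in B}|\psi(x)|$ and $X_{n+1}/X_n$ is finite-dimensional.

Now let $\mu\in\Lambda_{n+1}$, and take the pair $(y,S)$ which serves its restriction to $\Lambda_n$. Since $S\subset S_n\subset B$,

$$\Phi_\mu^{n+1}(y)\le\Psi_\mu(y)+\kappa_nw_n[y]_B<\inf_Y\Phi_\mu^{n+1}+\frac{\delta_{n+1}}2+2\kappa_n\delta_n=\inf_Y\Phi_\mu^{n+1}+\delta_{n+1}.$$

This is (i) for $n+1$. □

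Fix these $X_j$ and $S_j$. Define $\Lambda_\infty$ and $\Phi_\mu=\Phi_\mu^\infty$ by the same formulas. The set $\Lambda_\infty$ is compact for coordinatewise convergence. Note that $\Phi_\mu\ge\Phi_\mu^n$ on $Y$, with equality on $Y(X_n)$.

**Proposition 3.2.** *For every $m\ge2$ there are $\mu^m\in\Lambda_m$ and $v_m\in Y(X_m)$ such that*

$$\Phi_{\mu^m}(v_m)\le2M,\qquad\Phi_{\mu^m}(v_m)\le\inf_Y\Phi_{\mu^m}+2\delta_m,\tag{8}$$

*and, for all $j\ge0$ and $\psi\in S_j$,*

$$\|\psi v_m\|_2^2\le\frac{2\delta_j}{w_j},\qquad N(\psi v_m)^2\le\frac{2M}{w_j\kappa_j}.\tag{9}$$

**Proof.** Choose a Euclidean norm $|\cdot|_m$ on $X_m$ with $|x|_m^2\le(\delta_m/M)\|x\|^2$. For $\mu\in\Lambda_m$ consider on $Y(X_m)$ the functional

$$G_\mu(y)=\Phi_\mu(y)+\int_0^\infty|y(t)|_m^2\,dt .$$

It is proper, closed and strongly convex on a Hilbert space, so it has a unique minimiser $v_\mu$. Comparison with $v_*$ gives $\Phi_\mu(v_\mu)\le2M$.

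Strong convexity gives $G_\mu(y)-G_\mu(v_\mu)\ge\int|y-v_\mu|_m^2$. Take $y=v_{\mu'}$, add the same inequality with $\mu$ and $\mu'$ interchanged, and use (5). We get

$$\int_0^\infty|v_\mu-v_{\mu'}|_m^2\,dt\le2M\|\mu-\mu'\|_1 .$$

So $\mu\mapsto v_\mu$ is continuous.

Let $1\le j\le m$, and take $y\in Y(X_j)$ from Proposition 3.1(i). Replacing $y$ by $v_*$ if necessary, we may assume $\Phi_\mu^j(y)\le M$. Then $\int|y|_m^2\le\delta_m\le\delta_j$, so

$$\Phi_\mu(v_\mu)\le G_\mu(y)\le\inf_Y\Phi_\mu^j+2\delta_j .$$

For $j=m$ this gives (8) for every $\mu$. For $1\le j<m$ it gives

$$w_j[v_\mu]_{S_j}\le\Phi_\mu(v_\mu)-\Phi_\mu^j(v_\mu)\le2\delta_j .$$

Also $w_0\|\psi_0v_\mu\|_2^2\le2M=2\delta_0$, and $\psi v_\mu=0$ for $\psi\in S_j$ with $j\ge m$. Hence the first inequality in (9) holds for every $\mu$ as well.

It remains to choose $\mu$. Let $I=\{(j,\psi):1\le j<m,\ \psi\in S_j\}$. Apply Lemma 2.5 with $E=X_m$ and

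$$K(y)=\|y\|_2^2+\sum_{1\le j<m}w_j[y]_{S_j}+\int_0^\infty|y(t)|_m^2\,dt.$$

We obtain

$$w_0N(\psi_0v_\mu)^2+\sum_{(j,\psi)\in I,\ \mu_{j,\psi}>0}\mu_{j,\psi}\,w_j\kappa_j\,N(\psi v_\mu)^2\le2M.\tag{10}$$

This settles the second inequality in (9) for $j=0$.

Let $\Delta\subset\Lambda_m$ be the simplex of probability vectors on $I$, and put

$$A_{j,\psi}=\{\mu\in\Delta:\ w_j\kappa_jN(\psi v_\mu)^2\le2M\}.$$

These sets are closed, because $v_\mu$ is continuous in $\mu$ and $N$ is lower semicontinuous. By (10), each $\mu\in\Delta$ lies in some $A_{j,\psi}$ with $\mu_{j,\psi}>0$. Theorem 2.2 gives a point $\mu^m$ common to all of them. Take $v_m=v_{\mu^m}$. □

## 4. Existence of solutions to (2)

**Proof of Theorem 1.1.** We first show that a subsequence of $(v_m)$ converges. Then we identify the limit as a minimiser and make the perturbation quadratic.

*Compactness.* Let $x\in X$, and let $x'$ be a nearest point to $x$ in $X_{j+1}$. By Proposition 3.1(ii),

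$$d(x,X_j)\le\|x-x'\|+2\sigma_j(x')\le2\sigma_j(x)+3\,d(x,X_{j+1}).$$

Iterating, we get

$$d(x,X_k)\le2\sum_{j\ge k}3^{j-k}\sigma_j(x),\qquad\forall x\in\bigcup_mX_m,\quad\forall k\ge0.\tag{11}$$

For $k=0$ the left-hand side is $\|x\|$. In particular, the functionals in $S_0\cup\dots\cup S_{m-1}$ separate the points of $X_m$. So by (9) the function $z_m(t)=tv_m(t)$ has a continuous representative on $[0,\infty)$, with $z_m(0)=0$.

Fix $T>0$ and $\alpha\in(0,1/2)$. Below, $C$ denotes constants independent of $m$, $j$ and $k$. For $\psi\in S_j$, (9) gives

$$\|\psi v_m\|_2\le C\,2^{3j/4-j^2/4},\qquad N(\psi v_m)\le C\,2^j .$$

Hence (4) yields, for $s,t\in[0,T]$,

$$\sigma_j(z_m(t))\le C\,2^{j-j^2/8},\qquad\sigma_j\big(z_m(t)-z_m(s)\big)\le C\,2^j|t-s|^{1/2}.$$

Taking a weighted geometric mean of these bounds,

$$\sigma_j\big(z_m(t)-z_m(s)\big)\le C\,2^{j-(1-2\alpha)j^2/8}\,|t-s|^\alpha .$$

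Substitution in (11) gives

$$\|z_m(t)-z_m(s)\|\le C|t-s|^\alpha,\qquad d(z_m(t),X_k)\le C\sum_{j\ge k}6^j2^{-j^2/8}.\tag{12}$$

The last sum tends to $0$ as $k\to\infty$. So on $[0,T]$ the $z_m$ are equicontinuous, and their values lie in one compact subset of $X$.

By the Arzelà–Ascoli theorem we may pass to a subsequence along which $z_m\to z$ locally uniformly on $[0,\infty)$. We may also assume that $\mu^m\to\mu\in\Lambda_\infty$ coordinatewise. Put $v(t)=z(t)/t$. By (12), $v$ is locally $\alpha$-Hölder on $(0,\infty)$ for every $\alpha\in(0,1/2)$.

*Passage to the limit.* We have $v_m\to v$ locally uniformly on $(0,\infty)$, and $\|v_m\|_2^2\le2M$ by (8). Hence $\|v\|_2^2\le2M$ and

$$\int_0^\eta\|v_m-v\|\,dt\le2\sqrt{2M\eta},\qquad\forall\eta>0.$$

It follows that $u_{v_m}\to u_v$ pointwise. Applying Fatou's lemma to each term and then to the series, we get $\Phi_\mu(v)\le\liminf\Phi_{\mu^m}(v_m)$.

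For fixed $y\in\operatorname{dom}P$, the $j$-th term of the series in $\Phi_{\mu^m}(y)$ is at most $2w_j\|y\|_2^2$. Therefore $\Phi_{\mu^m}(y)\to\Phi_\mu(y)$, and (8) gives $\Phi_\mu(v)\le\Phi_\mu(y)$. So $v$ minimises $\Phi_\mu$ on $Y$.

*The quadratic form.* Let $\mathcal K$ be the product, over $j\ge1$, of the simplices of probability vectors on $S_j$. For $\nu\in\mathcal K$ and $y\in\operatorname{dom}P$ put

$$L(\nu,y)=F(y)+\sum_{j\ge1}w_j\sum_{\psi\in S_j}(\nu_{j,\psi}+\kappa_j\mu_{j,\psi})\|\psi y\|_2^2 .$$

The series converges uniformly in $\nu$, and $\max_{\nu\in\mathcal K}L(\nu,y)=\Phi_\mu(y)$. By Theorem 2.1 there is $\nu\in\mathcal K$ with

$$\inf_yL(\nu,y)=\inf_y\Phi_\mu(y)=\Phi_\mu(v)\ge L(\nu,v).$$

Thus $v$ minimises $L(\nu,\cdot)$.

Let $(\varphi_i)$ enumerate $\sqrt{w_0}\,\psi_0$ and the functionals

$$\sqrt{w_j(\nu_{j,\psi}+\kappa_j\mu_{j,\psi})}\;\psi,\qquad j\ge1,\ \psi\in S_j .$$

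Then $L(\nu,\cdot)$ is the functional in (2) for the norm (1), and $\sum_i\|\varphi_i\|^2<2\sum_{j\ge0}w_j=\varepsilon$. □

## 5. Counterexamples

Throughout this section $\sum_i\|\varphi_i\|^2<\infty$, the norm $|\cdot|$ is given by (1), and

$$Q(x,y)=\sum_i\varphi_i(x)\varphi_i(y).$$

The space $c_0$ carries the supremum norm, and $e_j$ denotes a unit vector.

### 5.1. Rate of decay

**Proof of Theorem 1.2.** Index the coordinates of $c_0$ by $0$ and by the pairs $(k,l)$ with $k\ge1$ and $1\le l\le2^k$. Let $\theta$ be the convex $C^1$ function with $\theta(0)=0$ and $\theta'(s)=\min\{\max\{s,0\},1\}$. Put $a=e_0$ and

$$f(x)=\|x\|+\sum_{k,l}5^{-k}\,\theta\big(2^kx_0+x_{k,l}-l\big).$$

This function is convex and Lipschitz, $f\ge\|\cdot\|$, and $f(0)=0$.

Suppose that $v$ solves (2). Write $u=u_v$ and $g_i=\varphi_iv$. By Lemma 2.5, $\sum_iN(g_i)^2<\infty$. Hence the $g_i$ may be taken locally absolutely continuous on $(0,\infty)$, and $\sum_i(g_i')^2$ is locally integrable there.

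Since $\int\|u\|<\infty$, there is a first time $T$ at which $u_0(T)=1/2$. For $R\in\mathbb N$ let $E_R$ be the set of $t\in(0,T)$ such that

$$\sum_ig_i'(t)^2\le R^2,\qquad|v_{k,l}(t)|\le\|v(t)\|-1/R\quad\text{whenever }k\ge R.$$

These sets increase with $R$, and $v=0$ almost everywhere on $(0,T)\setminus\bigcup_RE_R$. The absolutely continuous function $u_0$ therefore maps the latter set to a null set.

So we can fix $R$ such that, with $E=E_R$, the set $u_0(E)\cap(1/2,1)$ has measure $\rho>0$. Since $u([0,T])$ is compact, we may also assume that $|u_{k,l}|\le1/4$ on $[0,T]$ for $k\ge R$.

Fix $j=(k,l)$ with $k\ge R$. Let $\beta$ be a bounded measurable function which vanishes off $E$ and has integral zero. For small $|s|$, replacing $v$ by $v+s\beta e_j$ changes neither $\|v(t)\|$ nor $\|u(t)\|$. Differentiating the cost at $s=0$ and integrating by parts, we get

$$\int_E\Big(2Q(v(t),e_j)-\int_0^td_j(\tau)\,d\tau\Big)\beta(t)\,dt=0,\qquad d_j=5^{-k}\theta'\big(2^ku_0+u_j-l\big).$$

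Thus the bracket is constant almost everywhere on $E$. It has a locally absolutely continuous representative, whose derivative must then vanish almost everywhere on $E$. Removing a null set from $E$, which does not change $\rho$, we obtain

$$d_j(t)=2\sum_ig_i'(t)\varphi_i(e_j),\qquad\forall t\in E,\quad\forall j=(k,l),\ k\ge R.\tag{13}$$

Given $n\ge1$, take the least $k\ge R$ with $\rho2^k\ge8(2n+1)$. Then $2^k\le Cn$, with $C$ independent of $n$. Choose a maximal $4\cdot2^{-k}$-separated subset

$$u_0(t_0)<\dots<u_0(t_r)$$

of $u_0(E)\cap(1/2,1)$, with $t_p\in E$. By maximality $r+1\ge\rho2^k/8$, so $r\ge2n$.

For $s=1,\dots,r$ choose an integer $l_s$ with

$$2^ku_0(t_{s-1})+1\le l_s\le2^ku_0(t_s)-2 .$$

Then $d_{k,l_s}(t_p)$ equals $5^{-k}$ for $p\ge s$ and equals $0$ for $p<s$.

Let $\xi_i=(\varphi_i(e_{k,l_s}))_{s=1}^r\in\mathbb R^r$. Its Euclidean norm is at most $\|\varphi_i\|$. Let $b_1,\dots,b_r$ be the standard basis of $\mathbb R^r$. Subtracting (13) at $t_{p-1}$ from (13) at $t_p$ gives

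$$5^{-k}b_p=\sum_ic_{p,i}\,\xi_i,\qquad\sum_ic_{p,i}^2\le16R^2 .$$

Let $\Pi$ be the orthogonal projection onto $\{\xi_1,\dots,\xi_n\}^\perp$. Its rank is at least $r/2$, so some $\Pi b_p$ has squared norm at least $1/2$. Applying $\Pi$ and the Cauchy–Schwarz inequality, we get

$$\tfrac12\,25^{-k}\le16R^2\sum_{i>n}\|\varphi_i\|^2 .$$

It remains to note that $25^{-k}\ge(Cn)^{-5}$. □

### 5.2. Other convex functionals

The variational principle of [8] concerns general convex functionals. No principle of that generality holds for the perturbations (1).

**Proposition 5.1.** *There is $p\in L^2((0,\infty),\ell_1)$ such that, for every norm (1) on $c_0$ with $\sum_i\|\varphi_i\|^2<\infty$, the functional*

$$v\mapsto\int_0^\infty\big(|v(t)|^2+\langle p(t),v(t)\rangle\big)\,dt$$

*has no minimiser on $L^2((0,\infty),c_0)$.*

**Proof.** Index the coordinates by the half-open dyadic intervals $I\subset[0,1)$. Let $I_k(t)$ be the interval of length $2^{-k}$ containing $t$. Put

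$$p(t)=\sum_{k\ge1}k^{-2}e^*_{I_k(t)}\quad\text{for }t<1,\qquad p(t)=0\quad\text{for }t\ge1.$$

Let $q_I=\sum_i\|\varphi_i\|\,|\varphi_i(e_I)|$, so that $\sum_Iq_I=\sum_i\|\varphi_i\|^2$.

Since $c_0$ is separable, a minimiser $v$ minimises the integrand for almost every $t$. For such $t<1$ we have $v(t)\ne0$, because $p(t)\ne0$. So for all large $k$ the coordinate of $v(t)$ indexed by $I_k(t)$ is smaller than $\|v(t)\|$ in absolute value. Differentiating in this coordinate,

$$k^{-2}=-2Q\big(v(t),e_{I_k(t)}\big)\le2\|v(t)\|\,q_{I_k(t)} .$$

Hence $\sum_k2^kq_{I_k(t)}=\infty$ almost everywhere on $(0,1)$. But the integral of this sum is at most $\sum_Iq_I<\infty$, a contradiction. □

### 5.3. Non-convex potentials

**Proposition 5.2.** *There are a closed function $f:\ell_2\to[0,\infty]$ with $f(0)=0$ and $f\ge\|\cdot\|/3$, and a point $a\in\operatorname{dom}f$, such that (2) has no solution for any norm (1) with $\sum_i\|\varphi_i\|^2\le2$.*

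**Proof.** Let $e_0,e_1,\dots$ be an orthonormal basis. Put $a=2e_0$ and $b_n=1+1/n$. Let $\Gamma$ be the union, over $n\ge1$, of the two-segment arcs joining $a$ to $0$ through $e_0+b_ne_n$. This set is closed. Let $f(0)=0$, let $f=1$ on the rest of $\Gamma$, and let $f=\infty$ off $\Gamma$.

A curve of finite cost stays in $\Gamma$ and reaches $0$, so it traverses one of the arcs. Since $|v|^2+1\ge2|v|$, its cost is at least $2L_n$ for some $n$, where

$$L_n=|e_0+b_ne_n|+|e_0-b_ne_n| .$$

Unit speed motion along the $n$-th arc has cost exactly $2L_n$. It is therefore enough to show that $\inf_nL_n$ is not attained.

Put $q=Q(e_0,e_0)\le2$ and $r_n=b_n^2Q(e_n,e_n)$. Then $r_n\to0$, and $|e_0\pm b_ne_n|^2=A_n\pm C_n$, where

$$A_n=1+b_n^2+q+r_n,\qquad C_n^2\le4qr_n .$$

With $A=2+q$ we have $A_n>A+r_n$, and so

$$A_n^2-C_n^2>A^2+(2A-4q)r_n\ge A^2 .$$

Hence $L_n^2=2A_n+2\sqrt{A_n^2-C_n^2}>4A$ for every $n$, while $L_n^2\to4A$. □
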